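# The exceptional set for second-order optimality conditions with a single multiplier in multiobjective programming with $C^{1,1}$ data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems with $n$ variables, $m$ criteria $f$ and a constraint $g(x)-b\in K\subset E_l$, where $m+l\ge2$. The data are of class $C^{1,1}$, and the ordering and constraint cones are convex with nonempty interiors. No constraint qualification is assumed. For almost every $b$, one multiplier satisfies the second-order necessary condition in all critical directions, at every local nondominated solution whose value lies outside a set of zero $(m-1)$-dimensional measure. For polyhedral cones, the values of $(f,g)$ at solutions without such a multiplier form a null set for the Hausdorff measure of dimension $\min\{n,(n+m+l-2)/2,m+l-1\}$. This dimension is attained for all $n,m,l$. For polyhedral cones and twice differentiable data, the direction-dependent sufficient condition implies uniqueness of the multiplier and strict complementarity, outside a null set of values and right-hand sides. This last assertion fails for $C^{1,1}$ data when $n>m+l$.

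*Keywords:* multiobjective programming, second-order optimality conditions, nondominated solutions, single multiplier, Hausdorff dimension

*MSC 2020:* 90C29, 90C46, 90C31, 28A78

## 1. Introduction

A problem with several criteria usually has a whole front of nondominated values, and a multiplier at a solution is read as a system of weights and prices. Second-order conditions fit this reading badly, because their multiplier may change with the direction being tested.

Liu, Neittaanmäki and Křížek [18, Theorems 3.1 and 3.3] proved necessary conditions and sufficient conditions for $C^{1,1}$ data and polyhedral cones with nonempty interiors. Their multiplier depends on the critical direction and on an element of a generalized second derivative. Later work admits general convex cones [13], weaker smoothness [4], [15], Banach spaces [12] and other derivatives [22]. Dependence on the direction cannot be removed at every solution, even for smooth scalar problems under the Mangasarian–Fromovitz condition [2]. It can be removed under additional assumptions on ranks or on the multiplier set; see [1], [16] and their references. The generic results [20], [8] give a unique multiplier, but require constraints of class $C^n$ or semialgebraic data.

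In this paper we keep the $C^{1,1}$ setting, impose no qualification, leave the criteria unperturbed, and determine how often the dependence is unavoidable.

Theorem 3.1 strengthens the necessary condition of [18] at every solution, by confining the multipliers to a subdifferential of the local front. Theorem 3.2 deduces that a single multiplier suffices for almost all right-hand sides and almost all nondominated values. Both theorems allow nonpolyhedral convex cones with nonempty interiors. For polyhedral cones, Theorems 3.3 and 4.2 give the largest possible dimension of the exceptional set. Theorem 3.4 strengthens the conclusion of the sufficient condition of [18] at points of twice differentiability, outside a null set. Example 4.3 shows that an equality constraint can destroy the single-multiplier assertion.

The closest earlier work is that of Rockafellar [19], Gollan [14], and Gauvin and Janin [10]. For smooth scalar problems they relate derivatives of the optimal value to multipliers satisfying second-order conditions. Their principle underlies Theorems 3.1 and 3.2, which for $m=1$ and $C^2$ data are close to their estimates. First-order normality for almost all right-hand sides goes back to Clarke [6]. We have not found counterparts of Theorems 3.3, 3.4 and 4.2, even for $m=1$. Sard's theorem is not available here: by Theorem 4.2 (iii), multipliers can be nonunique on a part of the front of positive measure.

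We write $E_n$ for Euclidean $n$-space, $Q^0$ for the interior of $Q$, $\mathcal H^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension. For a cone $Q$, put $Q^+=\{\mu\mid \mu^Tc\ge0\ \ \forall c\in Q\}$. A vector $h$ is *tangent* to a set at $y$ if the set contains points $y+s_ih_i$ with $s_i\to0^+$ and $h_i\to h$. If $u$ is a Lebesgue density point of $Z$, then $\operatorname{dist}(u+td,Z)=o(t)$ for every $d$.

Let $S\subset E_n$ be open and let $L\in C^{1,1}(S)$, that is, let the Jacobian $\nabla L$ be locally Lipschitz. For $x\in S$ put
$$R(t,d)=2t^{-2}\bigl(L(x+td)-L(x)-t\nabla L(x)d\bigr).$$
As in [18], $\partial_*^2L(x)(d,d)$ is the set of cluster points of $R(t,d)$ as $t\to0^+$. If $M$ is a local Lipschitz constant of $\nabla L$, differentiation in $d$ gives, for small $t$,
$$\|R(t,d)-R(t,d')\|\le 2M\max\{\|d\|,\|d'\|\}\,\|d-d'\|. \tag{1.1}$$
Hence, if $t_i=\|x_i-x\|\to0^+$, then along a subsequence
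$$\frac{x_i-x}{t_i}\to d,\qquad \frac{2}{t_i^2}\bigl(L(x_i)-L(x)-\nabla L(x)(x_i-x)\bigr)\to\gamma\in\partial_*^2L(x)(d,d). \tag{1.2}$$
We call $L$ *twice differentiable* at $x$ if $\nabla L$ is differentiable there. In that case $\partial_*^2L(x)(d,d)=\{\nabla^2L(x)(d,d)\}$.

## 2. Auxiliary lemmas

Let $m\ge1$, $l\ge0$ and $N=m+l\ge2$. Throughout, $f\colon S\to E_m$ and $g\colon S\to E_l$ are of class $C^{1,1}$, and $L=(f,g)$. For $b\in E_l$ we study the problem
$$\min f(x),\qquad x\in\mathscr R_b=\{x\in S\mid g(x)-b\in K\}. \tag{2.1}$$
The problem of [18] is the case $b=0$. We use two assumptions on the ordering cone $W$ and on $K$.

**(A₀)** $W\ne E_m$ is a convex cone, $K$ is a closed convex cone, and both have nonempty interiors.

**(A)** (A₀) holds, and $\operatorname{cl}W$ and $K$ are polyhedral.

We call $\bar x\in\mathscr R_b$ a *local solution* if, for some closed ball $U\subset S$ with $\bar x\in U^0$,
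$$f(\bar x)\notin f(U\cap\mathscr R_b)+W^0. \tag{2.2}$$
Since $0\notin W^0$, every local nondominated solution in the sense of [18] is a local solution. We may always take $U$ from the countable family $\mathscr U$ of closed balls in $S$ with rational centres and radii.

Put $C=\operatorname{cl}W\times(-K)$ and fix $e=(e',e'')\in C^0$. With $\bar x\in\mathscr R_b$ we associate
$$\bar y=(f(\bar x),b),\qquad \bar c=\bar y-L(\bar x)\in C,\qquad T=\operatorname{cl}(C+E_1\bar c).$$
Thus $T$ is the tangent cone to $C$ at $\bar c$, and $T\neq E_N$. The cone of *critical directions* is
$$D_L(\bar x)=\{d\mid-\nabla L(\bar x)d\in T\}.$$
A *multiplier* is a vector $\lambda=(p,q)\ne0$ such that
$$\lambda\in C^+,\qquad \lambda^T\bar c=0,\qquad \lambda^T\nabla L(\bar x)=0. \tag{2.3}$$
The first two relations say that $\lambda\in T^+$. For critical $d$, the numbers $p^T\nabla f(\bar x)d$ and $q^T\nabla g(\bar x)d$ are nonpositive with sum zero, so both vanish. Hence (2.3) is equivalent to conditions (3.1)–(3.4) of [18].

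For $d\in D_L(\bar x)$ define the convex set
$$T^2(d)=\bigl\{w\mid \operatorname{dist}\bigl(\bar c-t\nabla L(\bar x)d+\tfrac12t^2w,\,C\bigr)=o(t^2)\text{ as }t\to0^+\bigr\}.$$
The second-order inequality for $d$ and $\gamma\in\partial_*^2L(\bar x)(d,d)$ is
$$\lambda^T(\gamma+w)\ge0\qquad\forall w\in T^2(d). \tag{2.4}$$
The term with $w$ is the curvature term of [17], [7]. A multiplier is called **uniform** if it satisfies (2.4) for all $d\in D_L(\bar x)$ and all $\gamma\in\partial_*^2L(\bar x)(d,d)$.

Under (A) only finitely many cones $T$ occur, and $C-\bar c$ coincides with $T$ near the origin. Then $0\in T^2(d)$, while (2.3) gives $\lambda^Tw\ge0$ on $T^2(d)$. So (2.4) becomes the inequality of [18],
$$\lambda^T\gamma\ge0. \tag{2.5}$$
The sufficient condition of [18] reads
$$\forall d\in D_L(\bar x)\setminus\{0\}\quad\forall\gamma\in\partial_*^2L(\bar x)(d,d)\quad\exists\text{ a multiplier }\lambda\colon\ \lambda^T\gamma>0. \tag{2.6}$$

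**Lemma 2.1.** *Let* (A₀) *hold, let $\bar x\in\mathscr R_b$, and let $U\subset S$ be a neighbourhood of $\bar x$. Let $\Lambda\subset E_N\setminus\{0\}$ be nonempty, compact and convex. Suppose that $\max_{\lambda\in\Lambda}\lambda^Th\ge0$ for every $h$ tangent to $L(U)+C$ at $\bar y$. Then, for every $d\in D_L(\bar x)$ and $\gamma\in\partial_*^2L(\bar x)(d,d)$, the set $\Lambda$ contains a multiplier satisfying* (2.4).

*Proof.* If $T^2(d)=\emptyset$, then (2.4) is void and we replace $(d,\gamma)$ by $(0,0)$. So we may assume that the convex set
$$G=\nabla L(\bar x)E_n+\gamma+T^2(d)$$
is nonempty. Take $t_i\to0^+$ with $R(t_i,d)\to\gamma$. Given $z\in E_n$ and $w\in T^2(d)$, choose
$$c(t)=\bar c-t\nabla L(\bar x)d+\tfrac12t^2w+o(t^2)\in C.$$
By (1.1),
$$L\bigl(\bar x+t_id+\tfrac12t_i^2z\bigr)+c(t_i)=\bar y+\tfrac12t_i^2\bigl(\nabla L(\bar x)z+\gamma+w\bigr)+o(t_i^2).$$
Thus all elements of $G$ are tangent to $L(U)+C$ at $\bar y$. Since $\Lambda$ is compact, the minimax theorem gives $\lambda\in\Lambda$ with $\lambda^Th\ge0$ for all $h\in G$. This includes (2.4).

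For $\alpha\in E_1$, $c\in C$ and small $t$ we have $(1+\frac12\alpha t^2)c(t)+\frac12t^2c\in C$. Hence $G$ is stable under addition of elements of $\nabla L(\bar x)E_n+E_1\bar c+C$. As $\lambda^Th$ is bounded below on $G$, (2.3) follows. □

For a Lipschitz function $\theta$, the Michel–Penot derivative
$$\theta^\diamond(y;h)=\sup_{h'}\limsup_{t\to0^+}t^{-1}\bigl(\theta(y+th'+th)-\theta(y+th')\bigr)$$
is the support function of a nonempty compact convex set $\partial^\diamond\theta(y)$. If $\theta$ is differentiable at $y$, this set is $\{\nabla\theta(y)\}$; see [5, Section 6.1].

Let $Q\ne E_k$ be a closed convex cone, $e\in Q^0$, and let $\mathscr A\subset E_k$ be nonempty and compact. We use the following scalarizing function of the type considered in [11]:
$$\theta_{\mathscr A,Q}(y)=\max_{a\in\mathscr A}\ \min\{\mu^T(y-a)\mid\mu\in Q^+,\ \mu^Te=1\}.$$
For $Q=C$ and $Q=T$ we use the vector $e$ fixed above, and for $Q=\operatorname{cl}W$ we use $e'$.

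**Lemma 2.2.** *Let $\theta=\theta_{\mathscr A,Q}$ and $\Phi=\{\theta=0\}$.*

(i) *The function $\theta$ is Lipschitz and nondecreasing along $Q$, and $\theta(y+te)=\theta(y)+t$. Moreover, $\{\theta\ge0\}=\mathscr A+Q$ and $\{\theta>0\}=\mathscr A+Q^0$.*

(ii) *The set $\Phi$ is a Lipschitz graph over $e^\perp$, and $\theta$ is differentiable at $\mathcal H^{k-1}$-almost every point of $\Phi$.*

(iii) *Every $\lambda\in\partial^\diamond\theta(y)$ satisfies $\lambda^Te=1$. If $y\in\Phi$ and $h$ is tangent to $\mathscr A+Q$ at $y$, then $\theta^\diamond(y;h)\ge0$.*

*Proof.* The inner minimum is taken over a nonempty compact set. It is nonnegative exactly when $y-a\in Q$, and positive exactly when $y-a\in Q^0$. This gives (i).

By (i), $\Phi=\{u-\theta(u)e\mid u\in e^\perp\}$. Also, $\theta$ is differentiable at $u+te$ whenever its restriction to $e^\perp$ is differentiable at $u$. So (ii) follows from Rademacher's theorem.

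Finally, $\theta^\diamond(y;\pm e)=\pm1$. For the last assertion take $h'=0$ in the definition of $\theta^\diamond$, and use the Lipschitz property and $\theta(y+s_ih_i)\ge0=\theta(y)$. □

The next lemma is a known form of quadratic growth (compare [12], [13]).

**Lemma 2.3.** *Let* (A) *hold and let $\bar x\in\mathscr R_b$ satisfy* (2.6). *Then there is a positive integer $\kappa$ such that*
$$\|x-\bar x\|^2\le\kappa\operatorname{dist}(\bar y-L(x),T)$$
*for all $x$ near $\bar x$. In particular, $\bar x$ is a local nondominated solution.*

*Proof.* Since $\pm\bar c\in T$, the distance equals $\operatorname{dist}(L(\bar x)-L(x),T)$. If the estimate fails, this distance is $o(t_i^2)$ at some points $x_i$ with $t_i=\|x_i-\bar x\|\to0^+$. Take $d$ and $\gamma$ from (1.2). Then $d$ is a critical unit vector. Every multiplier satisfies $\lambda^T(L(x_i)-L(\bar x))\le o(t_i^2)$, so $\lambda^T\gamma\le0$. This contradicts (2.6).

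For the last assertion, note that the distance vanishes if $x\in\mathscr R_b$ and $f(\bar x)\in f(x)+W$. □

The remaining two lemmas are needed for the constructions in Section 4. They follow ideas of Whitney [23] and Zahorski [24], respectively.

**Lemma 2.4.** *Let $Z\subset E_k$ be nonempty and compact. Let $s,v\colon Z\to E_1$ satisfy, for some $c>0$ and all $z,z'\in Z$,*
$$c^{-1}\|z-z'\|^2\le|s(z)-s(z')|\le c\|z-z'\|^2,\qquad |v(z)-v(z')|\le\tfrac12|s(z)-s(z')|. \tag{2.7}$$
*Then there are $H=(H_1,H_2)\in C^{1,1}(E_k)$ and $\varepsilon>0$ such that $H=(v+s,v-s)$ and $\nabla H=0$ on $Z$, and*
$$\max_{j=1,2}\bigl(H_j(u)-H_j(z)\bigr)\ge\varepsilon\|u-z\|^2\qquad\forall u\in E_k\quad\forall z\in Z. \tag{2.8}$$

*Proof.* We use two facts from [21, Chapter VI, §2]. First, by Whitney's extension theorem, a map on $Z$ with increments $O(\|z-z'\|^2)$ has an extension whose Jacobian is globally Lipschitz and vanishes on $Z$. Let $\widetilde H$ be such an extension of $(v+s,v-s)$. Then $\|\widetilde H(u)-\widetilde H(z)\|\le M\|u-z\|^2$ for some $M$ and all $u\in E_k$, $z\in Z$.

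Second, there is a regularized distance $\Delta\ge\operatorname{dist}(\cdot,Z)$ which is comparable to $\operatorname{dist}(\cdot,Z)$ and smooth off $Z$, with derivatives of order $j$ of size $O(\operatorname{dist}(\cdot,Z)^{1-j})$. Hence $\Delta^2\in C^{1,1}(E_k)$, and $\Delta^2$ vanishes on $Z$ together with its gradient.

Put $H_j=\widetilde H_j+(M+1)\Delta^2$. If $z'\in Z$ is nearest to $u$, then $H_j(u)\ge H_j(z')+\|u-z'\|^2$. Moreover,
$$\max_j\bigl(H_j(z')-H_j(z)\bigr)=v(z')-v(z)+|s(z')-s(z)|\ge(2c)^{-1}\|z'-z\|^2.$$
Adding these estimates gives (2.8). □

**Lemma 2.5.** *Let $B\subset(0,1)$ be Lebesgue null. There is a $\frac12$-Lipschitz function $\tilde v$ on $[0,1]$ such that every $t\in B$ is a limit, from each side, of points $t'$ with $\tilde v(t')-\tilde v(t)\le-\frac14|t'-t|$.*

*Proof.* By outer regularity we can choose open sets $(0,1)=G_0\supset G_1\supset\dots\supset B$ such that, for every component $(a,a')$ of $G_j$,
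$$\int_{G_{j+1}\cap(a,a')}\frac{d\tau}{\min\{\tau-a,a'-\tau\}}\le\frac14 .$$
For $t\in(a,a')$, the set $G_{j+1}$ then occupies at most a quarter of each of $(a,t)$ and $(t,a')$. In particular, $G_j$ has measure at most $4^{-j}$.

Let $\tilde v$ be a primitive of the function equal to $(-1)^j/2$ on $G_j\setminus G_{j+1}$. For $t\in B$, let $(a,a')$ be the component of $G_j$ containing $t$. The required inequality holds with $t'=a'$ for odd $j$ and with $t'=a$ for even $j$. □

## 3. Second-order optimality conditions for nondominated solutions

We begin with a necessary condition valid at every local solution. In view of (2.5), it contains Theorem 3.1 of [18].

**Theorem 3.1.** *Let* (A₀) *hold, and let $\bar x$ be a local solution of* (2.1), *with $U$ as in* (2.2). *Put*
$$\theta=\theta_{L(U),C},\qquad\vartheta=\theta_{f(U\cap\mathscr R_b),\operatorname{cl}W}.$$
*Then $\theta(\bar y)=\vartheta(f(\bar x))=0$, and for every $d\in D_L(\bar x)$ and $\gamma\in\partial_*^2L(\bar x)(d,d)$:*

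(i) *some multiplier $\lambda\in\partial^\diamond\theta(\bar y)$ satisfies* (2.4);

(ii) *some multiplier $(\alpha p,q)$ with $\alpha\ge0$ and $p\in\partial^\diamond\vartheta(f(\bar x))$ satisfies* (2.4).

*Proof.* We have $\bar y\in L(U)+C$. If $\bar y\in L(x)+C^0$ with $x\in U$, then $x\in\mathscr R_b$ and $f(\bar x)\in f(x)+W^0$, contrary to (2.2). Thus $\theta(\bar y)=0$. Likewise (2.2) gives $\vartheta(f(\bar x))=0$. Assertion (i) now follows from Lemmas 2.1 and 2.2 (iii).

For (ii), consider the compact, possibly empty, set $\Lambda''=\{q\in(-K)^+\mid q^Te''=1\}$. Let $\Lambda$ be the convex hull of
$$\bigl(\partial^\diamond\vartheta(f(\bar x))\times\{0\}\bigr)\cup\bigl(\{0\}\times\Lambda''\bigr).$$
It is compact, and $\lambda^Te=1$ on $\Lambda$. Let $h=(h',h'')$ be tangent to $L(U)+C$ at $\bar y$, say $\bar y+s_ih_i\in L(x_i)+C$ with $x_i\in U$.

If infinitely many $x_i$ are feasible, then $h'$ is tangent to $f(U\cap\mathscr R_b)+\operatorname{cl}W$ at $f(\bar x)$. Hence $\vartheta^\diamond(f(\bar x);h')\ge0$. Otherwise, for large $i$ there are $q_i\in\Lambda''$ with $q_i^T(g(x_i)-b)>0$. Then $q_i^Th_i''>0$, and so $q^Th''\ge0$ for some $q\in\Lambda''$.

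In both cases $\max_{\lambda\in\Lambda}\lambda^Th\ge0$, and Lemma 2.1 applies. □

**Theorem 3.2.** *Let* (A₀) *hold.*

(i) *There is a set $Y\subset E_N$ with $\mathcal H^{N-1}(Y)=0$ such that, for every $b$, each local solution with $(f(\bar x),b)\notin Y$ has a uniform multiplier.*

(ii) *For almost every $b$ there is a set $Y_b\subset E_m$ with $\mathcal H^{m-1}(Y_b)=0$ such that each local solution with $f(\bar x)\notin Y_b$ has a uniform multiplier $(p,q)$ with $p\ne0$.*

(iii) *For every $b$ there is a set $Y_b'\subset E_m$ with $\mathcal H^{m-1}(Y'_b)=0$ and the following property. For each local solution with $f(\bar x)\notin Y_b'$ there is one vector $p\ne0$ such that, for all critical $d$ and all $\gamma\in\partial_*^2L(\bar x)(d,d)$, some multiplier $(\alpha p,q)$ with $\alpha\ge0$ satisfies* (2.4).

*Proof.* For $U\in\mathscr U$ let $\Phi_U$ be the zero set of $\theta_U=\theta_{L(U),C}$. Let $Y$ be the union over $U$ of the sets of points of $\Phi_U$ at which $\theta_U$ is not differentiable. It is null by Lemma 2.2 (ii). If $\bar y\notin Y$, the subdifferential in Theorem 3.1 (i) is a singleton. Its element is therefore a uniform multiplier. This proves (i). The same argument with $\vartheta$ proves (iii).

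For $l=0$, (ii) coincides with (i). Let $l\ge1$, and let $\pi\colon\Phi_U\to E_l$ be the projection onto the last $l$ coordinates. Let $\Omega_U\subset\Phi_U$ be the Borel set on which $\nabla\theta_U$ either does not exist or has the form $(0,q)$. At a point of the second kind, $\pi$ maps the tangent hyperplane $(0,q)^\perp$ into $q^\perp\ne E_l$. Hence the coarea factor $J\pi$ vanishes almost everywhere on $\Omega_U$. The coarea formula [9, 3.2.22] gives
$$\int_{E_l}\mathcal H^{m-1}\bigl(\Omega_U\cap\pi^{-1}(b)\bigr)\,db=\int_{\Omega_U}J\pi\,d\mathcal H^{N-1}=0.$$
It remains to put $Y_b=\{a\mid(a,b)\in\bigcup_U\Omega_U\}$. □

For $m=1$ the set $Y_b$ is empty. In general, the values of local solutions for a fixed $b$ lie on countably many Lipschitz hypersurfaces of $E_m$, so $\mathcal H^{m-1}$ is the natural measure for them. When there are few variables, the whole front may be null for this measure. The next theorem takes the number of variables into account.

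Let $X$ be the set of all points which, for at least one $b$, are local solutions of (2.1) without a uniform multiplier.

**Theorem 3.3.** *Let* (A) *hold. Then $X$ is Lebesgue null in $E_n$, and*
$$\mathcal H^\delta(L(X))=0,\qquad\text{where}\quad\delta=\min\Bigl\{n,\ \frac{n+N-2}{2},\ N-1\Bigr\}. \tag{3.1}$$

*Proof.* We treat the three exponents separately.

1) *The exponent $N-1$.* Let $\bar x$ be a local solution, and write $T=\operatorname{cl}W\times(-K')$. Near $\bar x$, the constraint is equivalent to $g(x)-g(\bar x)\in K'$. So $\bar x$ is a local solution of the problem with cone $K'$ and right-hand side $g(\bar x)$, with the same critical directions and multipliers. Only finitely many cones $K'$ occur. Applying Theorem 3.2 (i) to each of them gives $\mathcal H^{N-1}(L(X))=0$.

2) *The exponent $n$.* Fix one of the cones $T$, and finitely many generators $a_j$ of $T^+$ with $a_j^Te=1$. For a nonempty index set $J$, let $Z_J$ consist of those $x\in S$ for which the vectors $a_j^T\nabla L(x)$, $j\in J$, are affinely independent and
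$$\sum_{j\in J}\mu_j(x)\,a_j^T\nabla L(x)=0\quad\text{for some }\mu_j(x)>0\text{ with }\sum_{j\in J}\mu_j(x)=1.$$
The set $Z_J$ is $\sigma$-compact. The coefficients $\mu_j(x)$ are unique, hence continuous on $Z_J$. By Theorem 3.1 and Carathéodory's theorem, each local solution $\bar x$ with cone $T$ belongs to some $Z_J$.

Suppose that $\bar x$ is a density point of this $Z_J$ and that $L$ is twice differentiable at $\bar x$. Put $\lambda=\sum_{j\in J}\mu_j(\bar x)a_j$, and let $d$ be critical. The numbers $a_j^T\nabla L(\bar x)d$, $j\in J$, are nonpositive, and a combination of them with positive coefficients is zero. So they all vanish. Choosing $x_i=\bar x+t_id+o(t_i)\in Z_J$, we obtain
$$0=\sum_{j\in J}\mu_j(x_i)\,a_j^T\,\frac{\nabla L(x_i)-\nabla L(\bar x)}{t_i}\,d\ \longrightarrow\ \lambda^T\nabla^2L(\bar x)(d,d).$$
Thus $\lambda$ is uniform. By the theorems of Lebesgue and Rademacher, $X$ is null. Since $L$ is locally Lipschitz, $\mathcal H^n(L(X))=0$.

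3) *The middle exponent.* If only one multiplier satisfies $\lambda^Te=1$, it is uniform by Theorem 3.1. Hence at each point of $X$ there are two linearly independent multipliers, and $\operatorname{rank}\nabla L\le N-2$ there.

We now use the usual covering argument of Sard type, in a compact part of $S$. A small cube of side $\rho$ which meets $X$ is mapped into an $O(\rho^2)$-neighbourhood of an $(N-2)$-dimensional disc of radius $O(\rho)$. Its image is therefore covered by $O(\rho^{2-N})$ sets of diameter $\rho^2$. The sum of their diameters raised to the power $(n+N-2)/2$ is $O(\rho^n)$. By step 2, we can cover the relevant part of $X$ by cubes with $\sum\rho^n$ arbitrarily small. Hence $\mathcal H^{(n+N-2)/2}(L(X))=0$. □

We turn to the sufficient condition. Put $V=T\cap(-T)$, and note that $\bar c\in V$.

**Theorem 3.4.** *Let* (A) *hold. There is a set $Y^*\subset E_N$ with $\mathcal H^{N-1}(Y^*)=0$ and the following property. Let $b\in E_l$, let $\bar x\in\mathscr R_b$ satisfy* (2.6), *let $L$ be twice differentiable at $\bar x$, and let $(f(\bar x),b)\notin Y^*$. Then the multiplier $\lambda$ is unique up to a positive factor, and*
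$$\nabla L(\bar x)E_n+V=\lambda^\perp, \tag{3.2}$$
$$\lambda^T\nabla^2L(\bar x)(d,d)>0\qquad\forall d\in D_L(\bar x)\setminus\{0\}, \tag{3.3}$$
$$T\cap\lambda^\perp=V. \tag{3.4}$$

Here (3.2) is a nondegeneracy condition. Relation (3.4) is strict complementarity: $\lambda$ lies in the relative interior of $T^+$.

*Proof.* 1) We first construct $Y^*$. Fix a cone $T$, a ball $U\in\mathscr U$ and a positive integer $\kappa$. Put $\theta=\theta_{L(U),T}$ and $\Phi=\{\theta=0\}$. Let $\Omega$ be the set of all $y$ for which some $x(y)\in U^0$ satisfies
$$y-L(x(y))\in V,\qquad\|x-x(y)\|^2\le\kappa\operatorname{dist}(y-L(x),T)\quad\forall x\in U. \tag{3.5}$$
The set $\Omega$ is $\sigma$-compact, being a projection of a relatively closed subset of $U^0\times E_N$. By (3.5), $x(y)$ is unique and
$$\|x(y')-x(y)\|^2\le\kappa\|y'-y\|\qquad\forall y,y'\in\Omega. \tag{3.6}$$

We have $\Omega\subset\Phi$. Indeed, $\theta\ge0$ on $\Omega$. If $y-L(x)\in T^0$ for some $x\in U$, then $x=x(y)$, so $V$ meets $T^0$. This is impossible because $T\ne E_N$.

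Suppose that $\lambda(y)=\nabla\theta(y)$ exists at $y\in\Omega$. Then $\lambda(y)\in T^+$ and $\lambda(y)^Te=1$. The function $x\mapsto\theta\bigl(y+L(x)-L(x(y))\bigr)$ is nonnegative on $U$ and vanishes at $x(y)$. Hence
$$\lambda(y)^T\nabla L(x(y))=0. \tag{3.7}$$

The cone $T^+$ has finitely many faces. By Lemma 2.2 (ii) and Lusin's theorem, $\Omega$ is, up to an $\mathcal H^{N-1}$-null set, a countable union of compact sets $\Omega'$ on each of which $\lambda(\cdot)$ is continuous and takes values in the relative interior of one face $F$ of $T^+$. We put this null set into $Y^*$. We also put into $Y^*$ each $y\in\Omega'$ whose projection to $e^\perp$ is not a density point of the projection of $\Omega'$. Doing this for all $T,U,\kappa$ gives an $\mathcal H^{N-1}$-null set.

Now let $\bar x$ be as in the theorem. By Lemma 2.3, $\bar y$ lies in one of the sets $\Omega'$, and $x(\bar y)=\bar x$. Write $\lambda=\lambda(\bar y)$ and $A=\nabla L(\bar x)$. By (3.7), $\lambda$ is a multiplier.

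Let $h\in\lambda^\perp$. By density, $\Omega'$ contains points $\bar y+sh+o(s)+\tau(s)e$ as $s\to0^+$. Evaluating $\theta$ at these points gives $\tau(s)=o(s)$. Therefore
$$\operatorname{dist}(\bar y+sh,\Omega')=o(s)\qquad\forall h\in\lambda^\perp. \tag{3.8}$$

2) *If $d\ne0$ and $Ad\in V$, then $\lambda^T\nabla^2L(\bar x)(d,d)\ne0$.*

Otherwise (3.8) gives points $y_t=\bar y+\frac12t^2\nabla^2L(\bar x)(d,d)+o(t^2)$ in $\Omega'$. For both signs,
$$y_t-L(\bar x\pm td)=\bar c\mp tAd+o(t^2),\qquad\bar c\mp tAd\in V.$$
By (3.5), both $\bar x+td$ and $\bar x-td$ are within $o(t)$ of $x(y_t)$. This is impossible.

3) *If $y_i\to\bar y$ in $\Omega'$, $x(y_i)=\bar x+t_id+o(t_i)$ with $t_i\to0^+$, and $Ad\in F^\perp$, then $\lambda^T\nabla^2L(\bar x)(d,d)=0$.*

Indeed, $\lambda(y_i)\in F$, so (3.7) gives
$$0=t_i^{-1}\lambda(y_i)^T\bigl(\nabla L(x(y_i))-A\bigr)d\ \longrightarrow\ \lambda^T\nabla^2L(\bar x)(d,d).$$

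4) Let $h\in\lambda^\perp$. Choose $y_i=\bar y+s_ih+o(s_i)\in\Omega'$ with $s_i\to0^+$, and put $x_i=x(y_i)$. By (3.5) and (3.6), $x_i\to\bar x$ and
$$L(x_i)-L(\bar x)-(y_i-\bar y)\in V. \tag{3.9}$$
Suppose that $\|x_i-\bar x\|/s_i\to\infty$ along a subsequence. Then (3.9) shows that a limit $d$ of $(x_i-\bar x)/\|x_i-\bar x\|$ satisfies $Ad\in V\subset F^\perp$. Steps 2 and 3 then contradict each other.

Hence, along a subsequence, $(x_i-\bar x)/s_i\to d$, and (3.9) gives $Ad-h\in V$. This proves $\lambda^\perp\subset AE_n+V$. Every multiplier annihilates $AE_n+V$, so (3.2) and uniqueness follow. Now (2.6) gives (3.3).

5) Let $c\in T\cap\lambda^\perp$. The function $\mu\mapsto\mu^Tc$ is nonnegative on $F$ and vanishes at the relative interior point $\lambda$. So $c\in F^\perp$. Apply step 4 with $h=-c$. The resulting $d$ satisfies $Ad\in-c+V$. It is therefore critical, and $Ad\in F^\perp$. Step 3 and (3.3) force $d=0$, whence $c\in V$. This proves (3.4). □

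## 4. Second-order optimality conditions for Pareto optimal solutions

From now on $W=E_m^+$ and, except in Example 4.3, $K=-E_l^+$. The constraints are then $g_j(x)\le b_j$. Let $J(\bar x)$ be the set of active indices, and write $\gamma=(\varphi,\psi)\in E_m\times E_l$.

**Corollary 4.1.** *For almost every $b$ there is an $\mathcal H^{m-1}$-null subset of $E_m$ such that every local Pareto optimal solution $\bar x$ with $f(\bar x)$ outside it has the following property. There are $p\ge0$, $p\ne0$, and $q\ge0$, with $q_j=0$ for $j\notin J(\bar x)$, such that*
$$p^T\nabla f(\bar x)+q^T\nabla g(\bar x)=0,$$
$$p^T\varphi+q^T\psi\ge0\qquad\forall d\in D_L(\bar x)\quad\forall(\varphi,\psi)\in\partial_*^2L(\bar x)(d,d). \tag{4.1}$$
*Suppose in addition that* (2.6) *holds and that $L$ is twice differentiable at $\bar x$. Then the active constraint gradients are linearly independent, all $p_i$ and all $q_j$ with $j\in J(\bar x)$ are positive, and* (4.1) *is strict for $d\ne0$.*

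*Proof.* The first part is Theorem 3.2 (ii). The set $Y^*$ is a null subset of countably many Lipschitz graphs. By the coarea formula, its section at almost every $b$ is $\mathcal H^{m-1}$-null, and we add this section to $Y_b$. Positivity and strictness then follow from (3.4) and (3.3).

If $\tilde q$ is supported on $J(\bar x)$ and $\tilde q^T\nabla g(\bar x)=0$, then $(0,\tilde q)$ is a multiple of $(p,q)$ by (3.2). Since $p\ne0$, we get $\tilde q=0$. □

We next show that the estimates are sharp, even among solutions satisfying the sufficient condition. Let $X^*$ be the set of points $\bar x$ which, for $b=g(\bar x)$, satisfy (2.6) but have no uniform multiplier. By Lemma 2.3, $X^*\subset X$.

**Theorem 4.2.** *Let $n,m\ge1$, $l\ge0$ and $N=m+l\ge2$.*

(i) *There are an open set $S\subset E_n$ and $L\in C^{1,1}(S)$ such that $\dim L(X^*)=\delta$, with $\delta$ given by* (3.1).

(ii) *Let $n>N$, and let $B\subset(0,1)$ be any Lebesgue null set. There is $L\in C^{1,1}(E_n)$ such that the image of $L(X^*)$ under $y\mapsto(\frac12(y_1-y_2),y_3,\dots,y_N)$ contains $B\times E_{N-2}$.*

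(iii) *Let $n>N$. There are $L\in C^{1,1}(E_n)$ and a set $P$ with $\mathcal H^{N-1}(L(P))>0$ such that the following holds at every $\bar x\in P$, with $b=g(\bar x)$. Condition* (2.6) *is satisfied, there are two linearly independent multipliers, and no single multiplier serves all $(d,\gamma)$ in* (2.6). *Thus twice differentiability cannot be omitted from Theorem* 3.4.

*Proof.* 1) All three examples have the same form. Put $k=\max\{1,n-N+2\}$. Write $x=(u,\xi)\in E_k\times E_{n-k}$, and let $\Sigma$ be the sum of the coordinates of $\xi$. Given $Z,s,v$ satisfying (2.7), take $H$ from Lemma 2.4 and set
$$L(u,\xi)=\bigl(H_1(u)-\Sigma,\ H_2(u)-\Sigma,\ \xi,\ u,\dots,u\bigr).$$
The final copies of $u$ occur only if $n\le N-2$. In that case $k=1$, and there are $N-n-1$ of them. The first $m$ components form $f$ and the others form $g$.

Let $\bar x=(z,\bar\xi)$ with $z\in Z$, and let $b=g(\bar x)$. The multipliers are the nonzero vectors
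$$(\lambda_1,\lambda_2,\ \lambda_1+\lambda_2,\dots,\lambda_1+\lambda_2,\ 0,\dots,0),\qquad\lambda_1,\lambda_2\ge0.$$
The critical directions are the vectors $(d_u,0)$, subject to $d_u\le0$ if $n\le N-2$. By (2.8), $\max\{\gamma_1,\gamma_2\}\ge2\varepsilon\|d_u\|^2$ for every corresponding $\gamma$. Hence (2.6) holds.

Suppose that, for some $\eta\ge0$, there are sequences $z_i^\pm\to z$ in $Z$ with
$$\pm\bigl(s(z_i^\pm)-s(z)\bigr)>0,\qquad v(z_i^\pm)-v(z)\le-\eta\,|s(z_i^\pm)-s(z)|, \tag{4.2}$$
and with $z_i^\pm<z$ if $n\le N-2$. Given a multiplier, choose the sign for which $\pm(\lambda_1-\lambda_2)\le0$. Then
$$\sum_{j=1}^2\lambda_j\bigl(H_j(z_i^\pm)-H_j(z)\bigr)\le-\eta c^{-1}(\lambda_1+\lambda_2)\|z_i^\pm-z\|^2.$$
By (1.2), there are a critical unit vector $d$ and $\gamma\in\partial_*^2L(\bar x)(d,d)$ with
$$\lambda^T\gamma\le-2\eta c^{-1}(\lambda_1+\lambda_2). \tag{4.3}$$
In particular, $\bar x\in X^*$ if $\eta>0$.

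2) To prove (i), fix $0<r<\frac12$. For digits $\alpha_i,\beta_i\in\{0,1\}$ put
$$z=\sum_{i\ge1}r^i(\alpha_i,\beta_i,0,\dots,0),\qquad s(z)=\sum_{i\ge1}(-1)^i(\alpha_i+2\beta_i)r^{2i},\qquad v(z)=\eta\sum_{i\ge1}\alpha_ir^{2i}.$$
If $k=1$, we take $\beta_i=0$ and keep only the first coordinate of $z$. Let $Z$ be the set of these points.

If two digit sequences first differ at place $i$, then
$$\|z-z'\|\ge\frac{1-2r}{1-r}\,r^i,\qquad|s(z)-s(z')|\ge\frac{1-4r^2}{1-r^2}\,r^{2i}.$$
Upper bounds of the same orders also hold, and $|v(z)-v(z')|\le2\eta r^{2i}$. So (2.7) is satisfied for small $\eta>0$.

Let $Z'$ consist of the points with $\alpha_i=1$ for infinitely many odd $i$ and infinitely many even $i$. Replacing such a digit by $0$ decreases the first coordinate of $z$, changes $s$ by $-(-1)^ir^{2i}$, and changes $v$ by $-\eta r^{2i}$. Thus (4.2) holds, and $Z'\times E_{n-k}\subset X^*$.

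Choose the digits independently and uniformly. The resulting measure gives $Z'$ full mass, and gives balls of radius $\rho$ mass $O(\rho^a)$, where
$$a=\min\{k,2\}\,\frac{\log2}{\log(1/r)}.$$
Hence $\dim Z'\ge a$, and $\dim s(Z')\ge a/2$ by (2.7).

Both $s(z)$ and $\xi$ are linear functions of $L(z,\xi)$, and so is $z$ if $n\le N-2$. Therefore
$$\dim L\bigl(Z'\times[0,1]^{n-k}\bigr)\ge\begin{cases}a+n-1,&n\le N-2,\\ a/2+N-2,&n\ge N-1.\end{cases}$$
The right-hand side tends to $\delta$ as $r\to\frac12$. Take $r_\nu\to\frac12$. Restrict each example to an open ball containing $Z\times[0,1]^{n-k}$, and translate these balls so that they are disjoint. On their union $S$ we get $\dim L(X^*)\ge\delta$. Equality follows from Theorem 3.3.

3) Let $n>N$, so that $k\ge3$. By Assouad's theorem [3], there is a curve $\sigma\colon[0,1]\to E_3\subset E_k$ such that $\|\sigma(t)-\sigma(t')\|^2$ lies between two positive constant multiples of $|t-t'|$. Put $Z=\sigma([0,1])$ and $s=\sigma^{-1}$.

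For (ii), take $v=\tilde v\circ s$, with $\tilde v$ from Lemma 2.5. Then (4.2) holds with $\eta=\frac14$ at every $z\in\sigma(B)$. Hence $\sigma(B)\times E_{N-2}\subset X^*$, which gives (ii).

For (iii), take $v=0$ and $P=\sigma((0,1))\times E_{N-2}$. Then $L(P)$ is a nonempty relatively open subset of a hyperplane. Condition (4.2) holds with $\eta=0$. By (4.3), no multiplier gives a strict inequality for all $(d,\gamma)$. □

Finally, the requirement $K^0\ne\emptyset$ cannot be dropped from Theorem 3.2 (i) and (ii).

**Example 4.3.** *Let $n=3$, $m=l=1$ and $K=\{0\}$. There are $f,g\in C^{1,1}(E_3)$ such that, for almost every $b\in(0,1)$, problem* (2.1) *has a unique global minimizer, and this minimizer has no uniform multiplier.*

Choose disjoint closed cubes $Q_0,\dots,Q_{15}$ of side $\frac14$ in the interior of $Q=[0,1]^3$, and homotheties $\tau_j$ of $Q$ onto $Q_j$. Choose smooth functions $\chi_j,\omega_j\colon E_3\to[0,1]$ such that $\omega_j=1$ on $Q_j$, $\chi_j=1$ on the support of $\omega_j$, and the $\chi_j$ have disjoint supports in $Q^0$. For a finite, possibly empty, word $\iota=j_1\dots j_i$, put $\tau_\iota=\tau_{j_1}\circ\dots\circ\tau_{j_i}$ and $|\iota|=i$. Define
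$$L_0=\Bigl(-\omega_0-\omega_2,\ \sum_{j=0}^{15}j\chi_j\Bigr),\qquad(f,g)=\sum_\iota16^{-|\iota|-1}L_0\circ\tau_\iota^{-1}.$$
At each point at most one term has a nonzero first or second derivative, and the second derivatives of the terms are uniformly bounded. The series converges in $C^1$. Hence $L\in C^{1,1}(E_3)$, and $\nabla L=0$ on the Cantor set generated by the $\tau_j$.

Almost every $b=\sum j_i16^{-i}$ contains each digit infinitely often. For such $b$, let $x_b$ be the point of the Cantor set with address $(j_i)$. Then
$$g(x_b)=b,\qquad f(x_b)=-\sum_{i:\ j_i\in\{0,2\}}16^{-i}.$$

Let $g(x)=b$ and $x\ne x_b$. Then $x$ lies in $Q$ but not in the Cantor set, so there is a longest word $\iota$ with $x\in\tau_\iota Q$. Put $x'=\tau_\iota^{-1}x$. For some $j$, the number $b$ is the sum of the finite expansion with digits $\iota$ and of $16^{-|\iota|-1}j\chi_j(x')$. Thus $\iota$ is an initial segment of the expansion of $b$. Since this expansion does not terminate, $0<\chi_j(x')<1$, and so $\omega_0(x')=\omega_2(x')=0$. Consequently $f(x)$ is a partial sum of the series for $f(x_b)$, and $f(x)>f(x_b)$.

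All directions at $x_b$ are critical. Changing a digit $j_i=1$ to $0$ or to $2$ moves $x_b$ by $O(4^{-i})$, and changes $(f,g)$ by $16^{-i}(-1,-1)$ or $16^{-i}(-1,1)$. Let $(p,q)\ne0$ with $p\ge0$. One of the two changes decreases $pf+qg$ by $(p+|q|)16^{-i}$. By (1.2), this multiplier violates (2.5) for some $d$ and $\gamma$.
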